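\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DenseNet}{\texttt{DenseNet}}

\title{Hopfield Sequence Capacity Without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network can store a sequence by associating each pattern with its successor, and nonlinear interactions allow the sequence to be very long. Chaudhry, Zavatone-Veth, Krotov, and Pehlevan proved that $N$ neurons with an interaction of degree $d$ can recall a random sequence of length of order $N^d/\log N$, with explicit constants for a single transition and for the whole sequence. Their proof, adapted from Demircigil et al., truncates the overlaps between patterns and estimates the bulk and the tail separately. Here we prove the same theorem from one moment inequality and the exponential series, with no truncation and no tail estimate. The resulting error bound holds at every network size and degree. In two independent supplements, we show that both constants are sharp, and that the Gaussian prediction for exponential interactions is a valid lower bound for a single transition but fails for the whole sequence.
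\end{abstract}

\section{Introduction}

An associative memory stores many patterns in one set of synapses, so the recall of each pattern is disturbed by all the others. This crosstalk determines the capacity of the Hopfield network \cite{hopfield} and of its asymmetric relatives that store sequences \cite{amari,sompolinsky}. In the Hopfield network with random patterns, the crosstalk is a normalized sum of independent signs. A few lines then show that of order $N/\log N$ patterns are recalled without error, and the sharp constants are known \cite{mceliece,bovier}.

Dense Associative Memories suppress crosstalk by raising each overlap to a power $d$. Krotov and Hopfield \cite{krotov} predicted a capacity of order $N^d/\log N$, and Demircigil et al.\ \cite{demircigil} proved the corresponding lower bound. Chaudhry et al.\ \cite{chaudhry} carried these ideas over to sequences in a model called the \DenseNet. They obtained scaling laws from a Gaussian approximation and, by adapting the argument of \cite{demircigil}, proved that the laws for polynomial interactions are lower bounds on the capacity. We refer to this result \cite[Appendix D]{chaudhry} as the \emph{capacity theorem}.

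The nonlinear proof is much longer than the linear one, and there is a reason for this. An overlap is nearly Gaussian, but the $d$-th power of a Gaussian has no finite moment generating function near zero once $d\geq3$. The proofs in \cite{demircigil,chaudhry} get around the divergence by cutting off large overlaps, and most of their work goes into controlling the effects of the cutoff.

In this paper, we remove the cutoff. An overlap has modulus at most one, so we may lower the order of its higher moments \emph{before} comparing them with Gaussian moments. This leaves the variance untouched and turns the divergent series into an exponential series. We set up the model and state the results in Section \ref{sec:model}. The proof of the capacity theorem consists of the usual reduction to crosstalk in Section \ref{sec:capacity} and the half page of Appendix \ref{app:proof}. Appendices \ref{app:upper} and \ref{app:exp} settle questions treated only heuristically in \cite{chaudhry}, and play no part in that proof.

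\section{{\DenseNet}s and Perfect Recall}\label{sec:model}

Let $N,P\geq2$, and let $\bm\xi^1,\ldots,\bm\xi^P\in\{\pm1\}^N$ be patterns whose entries are independent uniform signs. Pattern indices are read modulo $P$, and we write $n=N-1$ throughout. The \DenseNet\ with interaction function $f$ updates a state $\mathbf S\in\{\pm1\}^N$ by
\begin{equation}
T(\mathbf S)_i=\sgn\Bigg[\sum_{\mu=1}^P\xi_i^{\mu+1}f\bigg(\frac1n\sum_{j\neq i}\xi_j^\mu S_j\bigg)\Bigg],
\end{equation}
where $\sgn(0)$ may be given any fixed value. Both interaction functions considered below satisfy $f(1)=1$.

\subsection{Capacity and crosstalk}\label{sec:capacity}

Fix a tolerance $c\in(0,1)$. As in \cite{chaudhry}, the transition capacity $P_T(N,c)$ is the largest $P\leq2^N$ for which $\mathbf T(\bm\xi^1)=\bm\xi^2$ with probability at least $1-c$. The sequence capacity $P_S(N,c)$ is defined in the same way from the event that $\mathbf T(\bm\xi^\mu)=\bm\xi^{\mu+1}$ for all $\mu$. By symmetry, every neuron in every transition has the same bitflip probability
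\begin{equation}
p=\Prob[T(\bm\xi^1)_1\neq\xi_1^2].
\end{equation}
A given transition therefore fails with probability at most $Np$, and the sequence with probability at most $NPp$.

When the state is $\bm\xi^1$, the input to the first neuron is $\xi_1^2(1+C)$, where the crosstalk is
\begin{equation}
C=\sum_{\mu=2}^P\epsilon_\mu f(m_\mu),\qquad
\epsilon_\mu=\xi_1^2\xi_1^{\mu+1},\qquad
m_\mu=\frac1n\sum_{j=2}^N\xi_j^1\xi_j^\mu .
\end{equation}
Given $\xi_1^2$ and $\xi_2^1,\ldots,\xi_N^1$, the products $\xi_1^2\xi_1^{\mu+1}$ and $\xi_j^1\xi_j^\mu$ each involve a different one of the remaining entries, so they are independent uniform signs. Write $m$ for an average of $n$ such signs. A bitflip requires $C\leq-1$, so Markov's inequality gives, for every $t>0$,
\begin{equation}\label{eq:markov}
p\leq e^{-t}\,\E e^{-tC}=e^{-t}\big[\E\cosh(tf(m))\big]^{P-1}.
\end{equation}
This is also the starting point of \cite{demircigil,chaudhry}.

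\subsection{Polynomial \DenseNet}\label{sec:poly}

Take $f(x)=x^d$ for an integer $d\geq1$, and put $\kappa=(2d-1)!!$. The capacity theorem states that, for fixed $d$ and $\alpha$, if $P\leq N^d/(\alpha\log N)$ and $N\to\infty$, then
\begin{equation}\label{eq:theorem}
Np\to0\quad\text{when }\alpha>2\kappa,
\qquad\qquad
NPp\to0\quad\text{when }\alpha\geq2(d+1)\kappa .
\end{equation}
Consequently, for every fixed $c\in(0,1)$,
\begin{equation}\label{eq:lower}
P_T\geq(1-o(1))\frac{N^d}{2\kappa\log N},\qquad
P_S\geq(1-o(1))\frac{N^d}{2(d+1)\kappa\log N}.
\end{equation}
In Appendix \ref{app:proof}, we obtain \eqref{eq:theorem} by inserting into \eqref{eq:markov} the inequality
\begin{equation}\label{eq:mgf}
\E\cosh(tm^d)\leq1+\frac{\kappa t^2}{2n^d}\,e^{dt^2/(2n)},
\end{equation}
which we prove for all $n$, $d$, and $t$. The term $\kappa t^2/(2n^d)$ is what the Gaussian approximation would give. The price of rigor is the factor $e^{dt^2/(2n)}$, which tends to one because the relevant $t$ is of order $\log N$.

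For comparison, the proofs in \cite{demircigil,chaudhry} split this expectation at a polylogarithmic value of $\sqrt n\,|m|$. They bound the outer part by Hoeffding's inequality. In the inner part, they replace $\cosh z$ by $e^{z^2/2}$, expand the result into three pieces, and bound the remainder under a smallness condition on $t$. Finally, the outer part must be shown to remain negligible after taking the $(P-1)$-th power. All of these steps are replaced by the observation that $m^{2dk}\leq m^{2(d+k-1)}$ for $k\geq1$.

Since \eqref{eq:mgf} has no side conditions, it also applies to finite networks. For every $N$, $d$, and $L>0$, it shows that
\begin{equation}\label{eq:finite}
P\leq\frac{n^d}{2\kappa L}\,e^{-2dL^2/n}
\qquad\Longrightarrow\qquad p\leq e^{-L}.
\end{equation}
For example, $L=\log(N/c)$ guarantees a given transition with probability at least $1-c$. The correction factor then tends to one even for growing degrees, as long as $d=o(N/\log^2N)$.

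Does so short an argument lose anything? Chaudhry et al.\ expected, but did not prove, that the union bounds are tight. By a separate argument in Appendix \ref{app:upper}, we confirm that for fixed $d$ and $c\in(0,1)$,
\begin{equation}\label{eq:sharp}
P_T\sim\frac{N^d}{2\kappa\log N},\qquad
P_S\sim\frac{N^d}{2(d+1)\kappa\log N}.
\end{equation}

\subsection{Exponential \DenseNet}\label{sec:exp}

For $f(x)=e^{n(x-1)}$, the Gaussian approximation of \cite{chaudhry} predicts $P_T\sim\beta^n/(2\log N)$ and $P_S\sim\beta^n/(2N\log\beta)$, where $\beta=e^2/\cosh2\approx1.964$. These formulas are not claimed there as theorems, and the simulations reported there depart from the second. In Appendix \ref{app:exp}, we show that for fixed $c\in(0,1)$,
\begin{equation}\label{eq:exp}
P_T\geq(1-o(1))\frac{\beta^n}{2\log N},\qquad P_S=O(2^{N/2}).
\end{equation}
The first bound again follows from \eqref{eq:markov} by lowering the order of the higher moments. The second is the birthday bound: a much longer sequence is likely to repeat a pattern with two different successors. As $\beta>\sqrt2$, the predicted sequence capacity cannot hold asymptotically.

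\section{Discussion and Future Directions}

We have proved the capacity theorem for the Polynomial \DenseNet, with its original constants, by summing one series. The same calculation gives a guarantee at finite size, and a separate Gaussian comparison shows that the constants cannot be improved.

The closest earlier argument, and the simplest that we know of, is the proof of Theorem 1.2 of Demircigil et al.\ \cite{demircigil}. From it and from \cite{chaudhry} we keep the reduction \eqref{eq:markov}, the choice of $t$, and the comparison with Gaussian moments, which those papers apply only to the variance term. That comparison goes back to Khintchine \cite{khintchine}, and summing moment bounds term by term is the classical route to Bernstein's inequality \cite{boucheron}. What we add is the lowering of exponents that lets one comparison handle every term. One could abridge the earlier proof by quoting Bernstein's inequality for the truncated variables, but the cutoff and the tail estimate would remain.

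Several recent works treat related questions. Gayrard \cite{gayrard} studies mixed memories, and also works with truncated overlaps in the polynomial case. L\"owe and Vermet \cite{lowe} bound the capacity of higher-order networks storing sparse patterns, including networks of growing order. Mishima et al.\ \cite{mishima} use generating functionals to study sequential retrieval when a fraction of the bits may be wrong. For the classical Hopfield network, tightness of the union bound is due to Bovier \cite{bovier}.

We have considered only exact recall of independent, unbiased patterns. It would be useful to have a bound as explicit as \eqref{eq:finite} for correlated patterns, and to know how quickly $d$ may grow before \eqref{eq:sharp} fails.

\begin{thebibliography}{99}

\bibitem{hopfield}
J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79:2554--2558, 1982.

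\bibitem{amari}
S.-I. Amari. Learning patterns and pattern sequences by self-organizing nets of threshold elements. \emph{IEEE Trans. Comput.}, C-21:1197--1206, 1972.

\bibitem{sompolinsky}
H.~Sompolinsky and I.~Kanter. Temporal association in asymmetric neural networks. \emph{Phys. Rev. Lett.}, 57:2861--2864, 1986.

\bibitem{mceliece}
R.~McEliece, E.~Posner, E.~Rodemich, and S.~Venkatesh. The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inform. Theory}, 33:461--482, 1987.

\bibitem{bovier}
A.~Bovier. Sharp upper bounds on perfect retrieval in the Hopfield model. \emph{J. Appl. Probab.}, 36:941--950, 1999.

\bibitem{krotov}
D.~Krotov and J.~J. Hopfield. Dense associative memory for pattern recognition. \emph{Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem{demircigil}
M.~Demircigil, J.~Heusel, M.~L\"owe, S.~Upgang, and F.~Vermet. On a model of associative memory with huge storage capacity. \emph{J. Stat. Phys.}, 168:288--299, 2017. arXiv:1702.01929.

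\bibitem{chaudhry}
H.~T. Chaudhry, J.~A. Zavatone-Veth, D.~Krotov, and C.~Pehlevan. Long sequence Hopfield memory. \emph{Advances in Neural Information Processing Systems}, 36, 2023. arXiv:2306.04532.

\bibitem{khintchine}
A.~Khintchine. \"Uber dyadische Br\"uche. \emph{Math. Z.}, 18:109--116, 1923.

\bibitem{boucheron}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{gayrard}
V.~Gayrard. Mixed memories in Hopfield networks. arXiv:2504.04879, 2025.

\bibitem{lowe}
M.~L\"owe and F.~Vermet. On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217, 2026.

\bibitem{mishima}
M.~Mishima, A.~Sakata, and K.~Mimura. Sequential retrieval in dense associative memory: Asymptotic dynamics and storage capacity. arXiv:2609.13987, 2026.

\bibitem{slepian}
D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell Syst. Tech. J.}, 41:463--501, 1962.

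\bibitem{derrida}
B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.}, 46:401--407, 1985.

\bibitem{chatterjee}
S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

\bibitem{cck}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819, 2013.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of the polynomial \DenseNet\ capacity theorem}\label{app:proof}

Here we prove \eqref{eq:mgf}, and deduce \eqref{eq:theorem} and \eqref{eq:finite}.

Expand $(nm)^{2r}$ as a sum of products of $2r$ signs. A product has mean one if its indices can be matched in equal pairs, and mean zero otherwise. There are $(2r-1)!!$ matchings and $n^r$ ways to assign indices to each, so
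\begin{equation}\label{eq:pairing}
\E m^{2r}\leq\frac{(2r-1)!!}{n^r}.
\end{equation}
Let $k\geq1$. Since $|m|\leq1$ and $dk\geq d+k-1$,
\begin{equation}
\E m^{2dk}\leq\E m^{2(d+k-1)}
\leq\frac{\kappa}{n^d}\prod_{j=1}^{k-1}\frac{2d+2j-1}{n}
\leq\frac{\kappa}{n^d}\Big(\frac dn\Big)^{k-1}(2k-1)!!,
\end{equation}
where the last step uses $2d+2j-1\leq d(2j+1)$. As $(2k)!=2^kk!\,(2k-1)!!$, it follows that
\begin{equation}
\E\cosh(tm^d)-1=\sum_{k\geq1}\frac{t^{2k}\,\E m^{2dk}}{(2k)!}
\leq\frac{\kappa t^2}{2n^d}\sum_{k\geq1}\frac1{k!}\Big(\frac{dt^2}{2n}\Big)^{k-1}
\leq\frac{\kappa t^2}{2n^d}\,e^{dt^2/(2n)}.
\end{equation}
This is \eqref{eq:mgf}. By \eqref{eq:markov} and $1+x\leq e^x$,
\begin{equation}\label{eq:master}
\log p\leq-t+\frac{\kappa Pt^2}{2n^d}\,e^{dt^2/(2n)}.
\end{equation}
Taking $t=2L$ gives \eqref{eq:finite}.

Now let $P\leq N^d/(\alpha\log N)$ and take $t=(\alpha/\kappa)\log N$. Then $\kappa Pt\leq N^d$, so the right side of \eqref{eq:master} is at most $-t/2+O(\log^3N/N)$. Hence
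\begin{equation}
Np\leq(1+o(1))\,N^{1-\alpha/(2\kappa)},\qquad
NPp\leq(1+o(1))\,\frac{N^{d+1-\alpha/(2\kappa)}}{\alpha\log N},
\end{equation}
which proves \eqref{eq:theorem}. \qed

\section{Matching upper bounds on the polynomial \DenseNet\ capacity}\label{app:upper}

Here we prove the upper bounds in \eqref{eq:sharp}. Put $a=0$ for the transition capacity and $a=d$ for the sequence capacity. Fix $0<\alpha<2(a+1)\kappa$, and let $P=P(N)\geq N^d/(\alpha\log N)$ be arbitrary. We will show that recall fails with high probability, meaning with probability tending to one. Since the sequence $P(N)$ is arbitrary, this holds uniformly over all such $P$, and the upper bounds follow.

Choose $\delta\in(0,1/2)$ with $2(a+1)\kappa(1-2\delta)^2>\alpha$, and set
\begin{equation}
u=(1-2\delta)\sqrt{2(a+1)\kappa\log N}.
\end{equation}
We look for an error among the neurons $I=\{1,\ldots,\lceil N^{1-\delta}\rceil\}$ and the starting patterns $A=\{1,\ldots,\lceil N^{a(1-\delta)}\rceil\}$. With $K=P-|A|$, we have $|A|/K=O(N^{-\delta}\log N)$ and $|A||I|\leq N^{d+1}$. Define
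\begin{equation}
g_i^{\mu\nu}=\frac1{\sqrt n}\sum_{j\neq i}\xi_j^\mu\xi_j^\nu,\qquad
Y_{\nu i}=-\frac1{\sqrt K}\sum_{\mu\neq\nu}\xi_i^{\nu+1}\xi_i^{\mu+1}(g_i^{\mu\nu})^d .
\end{equation}
Neuron $i$ errs in the transition out of $\bm\xi^\nu$ whenever $Y_{\nu i}>\sqrt{n^d/K}$. This threshold is below $u-1$ for large $N$, because $n^d/K\leq(1+o(1))\alpha\log N$. It therefore suffices to show that $\max Y>u-1$ with high probability, where all maxima are over $A\times I$.

We write $\|\cdot\|_q$ for the $L^q$ norm, with $q$ a fixed even integer on which implied constants may depend. The matching argument for \eqref{eq:pairing} also gives Khintchine's inequality $\|\sum_jb_j\epsilon_j\|_q^2\leq q\sum_jb_j^2$ for independent uniform signs $\epsilon_j$ and real $b_j$.

\subsection{Reduction to independent summands}

We first remove the neurons in $I$ from the overlaps, and the patterns in $A$ from the crosstalk. Let
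\begin{equation}
g^{\mu\nu}=\frac1{\sqrt n}\sum_{j\notin I}\xi_j^\mu\xi_j^\nu,\qquad
X_{\nu i}^\mu=-\xi_i^{\nu+1}\xi_i^{\mu+1}(g^{\mu\nu})^d,\qquad
\widetilde Y=\frac1{\sqrt K}\sum_{\mu\notin A}X^\mu .
\end{equation}
Given the entries at all neurons other than $i$, the difference $Y_{\nu i}-\widetilde Y_{\nu i}$ is a weighted sum of independent uniform signs. By the inequalities of Khintchine and Minkowski,
\begin{equation}
\|Y_{\nu i}-\widetilde Y_{\nu i}\|_q^2\leq\frac qK\Bigg[\sum_{\mu\in A\setminus\{\nu\}}\|(g_i^{\mu\nu})^d\|_q^2+\sum_{\mu\notin A}\|(g_i^{\mu\nu})^d-(g^{\mu\nu})^d\|_q^2\Bigg].
\end{equation}
Each term of the first sum is $O(1)$. Each term of the second is $O(|I|/N)$, by $|x^d-y^d|\leq d|x-y|(|x|+|y|)^{d-1}$, Cauchy--Schwarz, and Khintchine. The right side is thus $O(N^{-\delta}\log N)$. Taking $q>2(d+1)/\delta$, Markov's inequality and a union bound give $\max|Y-\widetilde Y|\leq1$ with high probability. It remains to show that $\Prob[\max\widetilde Y\leq u]\to0$.

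From now on we condition on the entries $\xi_j^\nu$ and $\xi_i^{\nu+1}$ with $\nu\in A$, $j\notin I$, and $i\in I$. Markov's inequality with $q>8d$ and a union bound allow us to assume that $|g^{\nu\nu'}|\leq N^{1/4}$ for all distinct $\nu,\nu'\in A$. All estimates below are uniform over such conditionings. For $\mu\notin A$, the vector $X^\mu$ is a function of the entries $(\xi_j^\mu)_{j\notin I}$ and $(\xi_i^{\mu+1})_{i\in I}$. These sets of entries are disjoint from each other and from the conditioning. The $X^\mu$ are therefore i.i.d.\ and centered, and their coordinates have bounded moments of each fixed order.

\subsection{The Gaussian maximum}

Let $Z$ be a centered Gaussian vector with the covariance of $X^\mu$. By the central limit theorem and Khintchine's inequality, the moments of normalized sums of signs converge to Gaussian moments. In particular, the coordinates of $Z$ have a common variance $\sigma^2\to\kappa$. Coordinates belonging to different neurons are uncorrelated.

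Consider one neuron and two distinct patterns $\nu,\nu'\in A$. Outside $I$, these patterns agree at $(1/2+o(1))n$ sites and disagree at $(1/2+o(1))n$ sites. Hence $(g^{\mu\nu},g^{\mu\nu'})=(U+V,U-V)$, where $U$ and $V$ are independent and their moments tend to those of $\mathcal N(0,1/2)$. In the limit, $U+V$ and $U-V$ are independent copies of a standard Gaussian $G$, so
\begin{equation}
|\E Z_{\nu i}Z_{\nu'i}|\to(\E G^d)^2\leq\frac{\kappa}{d+1}.
\end{equation}
The inequality is trivial for odd $d$. For even $d$, it holds because $\kappa/(\E G^d)^2=\prod_{j=1}^{d/2}\frac{d+2j-1}{2j-1}\geq d+1$.

We now use Slepian's inequality \cite{slepian}: if $Z$ and $W$ are centered Gaussian vectors with $\E Z_k^2=\E W_k^2$ and $\E Z_kZ_l\leq\E W_kW_l$ for all $k,l$, then $\Prob[\max Z\leq x]\leq\Prob[\max W\leq x]$ for all $x$. For large $N$ it applies to
\begin{equation}
W_{\nu i}=\sigma\big(\sqrt\rho\,G_i+\sqrt{1-\rho}\,G_{\nu i}\big),\qquad\rho=\frac{1+a\delta}{a+1},
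\end{equation}
where the $G_i$ and $G_{\nu i}$ are independent standard Gaussians. This is a two-level case of Derrida's generalized random energy model \cite{derrida}. Choose $i$ to maximize $G_i$, and then $\nu$ to maximize $G_{\nu i}$. The maximum of $M$ independent standard Gaussians is $(1+o(1))\sqrt{2\log M}$ in probability as $M\to\infty$. Thus, with high probability,
\begin{align}
\max W&\geq(1-o(1))\sqrt{2\kappa(1-\delta)\log N}\,\Big(\sqrt\rho+\sqrt{a(1-\rho)}\Big)\nonumber\\
&\geq(1-\delta-o(1))\sqrt{2(a+1)\kappa\log N},
\end{align}
where we used $\rho\geq(1-\delta)/(a+1)$ and $1-\rho=a(1-\delta)/(a+1)$. We conclude that
\begin{equation}\label{eq:gaussmax}
\Prob[\max Z\leq u+d+2]\to0.
\end{equation}

\subsection{Comparison with the crosstalk}

To pass from $Z$ to $\widetilde Y$, we apply Lindeberg's replacement method to a smoothed maximum, as in \cite{chatterjee,cck}. Put $\lambda=\log N$ and $F(x)=\lambda^{-1}\log\sum_{\nu,i}e^{\lambda x_{\nu i}}$, so that $\max x\leq F(x)\leq\max x+d+1$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Then $h(x)=\phi(F(x)-u-d-1)$ satisfies
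\begin{equation}\label{eq:sandwich}
\mathbf 1\{\max x\leq u\}\leq h(x)\leq\mathbf 1\{\max x\leq u+d+2\}.
\end{equation}
The $k$-th derivative of $F$ in a direction $y$ is $\lambda^{k-1}$ times the $k$-th cumulant of $y_{\nu i}$ under weights proportional to $e^{\lambda x_{\nu i}}$. The third derivative of $h$ in that direction is therefore $O(\lambda^2\max|y|^3)$, uniformly in $x$.

Replace the $K$ vectors $X^\mu$, one at a time, by independent copies of $Z$. In each replacement, the Taylor terms of order at most two have equal expectations, so
\begin{equation}
|\E h(\widetilde Y)-\E h(Z)|=O\Big(\lambda^2K^{-1/2}\,\E\big[\max|X^\mu|^3+\max|Z|^3\big]\Big).
\end{equation}
Bounding a maximum of $q$-th powers by their sum, with $q=12(d+1)$, shows that the last expectation is $O(N^{3(d+1)/q})=O(N^{1/4})$. Since $K^{-1}=O(\log N/N)$, the error tends to zero. Together with \eqref{eq:gaussmax} and \eqref{eq:sandwich}, this gives $\Prob[\max\widetilde Y\leq u]\to0$. \qed

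\section{Bounding the exponential \DenseNet\ capacity}\label{app:exp}

Here we prove \eqref{eq:exp}, starting with the transition capacity. We have $0<f(m)\leq1$ and, by independence, $\E f(m)^k=[(1+e^{-2k})/2]^n$. Replacing every power of $f(m)$ above the fourth by the fourth gives, for $t>0$,
\begin{equation}
\E\cosh(tf(m))\leq1+\beta^{-n}\Big(\frac{t^2}2+e^t\theta^n\Big),\qquad
\theta=\frac{1+e^{-8}}{1+e^{-4}}<1.
\end{equation}
Let $L=\log(2N/c)$, $t=2L$, and $P=\lfloor\beta^n/(2L)\rfloor$. Then $e^t\theta^n\to0$, and \eqref{eq:markov} gives $\log p\leq-L+o(1)$. Hence $Np\leq c$ for large $N$, which is the first bound.

For the sequence capacity, let $M=\lfloor P/2\rfloor$ and reveal $\bm\xi^1,\bm\xi^3,\ldots,\bm\xi^{2M-1}$. They are all distinct with probability $\prod_{k=0}^{M-1}(1-k2^{-N})$. If two of them coincide, perfect recall requires their successors to coincide too. These have not been revealed, so this has conditional probability $2^{-N}$. The sequence is therefore recalled with probability at most
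\begin{equation}
\exp\Big(-\frac{M(M-1)}{2^{N+1}}\Big)+2^{-N}.
\end{equation}
For this to be at least $1-c$, we must have $P=O(2^{N/2})$. \qed

\end{document}
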